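# Local Learning Estimates without Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local risk regularization weights the least squares loss by a vicinity function centred at the point of interest. We ask whether the choice of this function alone can remove the saturation of Tikhonov regularization. For the Matérn kernel of Sobolev order $s>d/2$, the answer is yes if and only if $s>1$. In that case a nonnegative radial vicinity function gives the minimax rate $m^{-2\alpha/(2\alpha+d)}$ for all Hölder exponents $\alpha$ up to any prescribed bound. For $s\ge3/2$ it can be taken positive and strictly decreasing. For $s\le1$ no nonnegative weights improve on the saturation rate, even for a constant regression function.

*Keywords*: Local risk regularization; vicinity function; saturation; equivalent kernel; Matérn kernel.

AMS Subject Classification: 62G08, 68T05, 46E22

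## 1. Introduction

Regularized least squares (RLS) can use only a limited amount of smoothness. Suppose that the kernel is Hölder continuous with eigenvalues $\asymp j^{-2s/d}$, as for a Sobolev space of order $s$ in dimension $d$. Li, Zhang and Lin [11] proved that, for noisy data and every nonzero regression function in the range of the integral operator, the squared $L^2$ error from $m$ samples is at least of order $m^{-4s/(4s+d)}$. The minimax rate for smoothness $\alpha$ is $m^{-2\alpha/(2\alpha+d)}$ [17, 18], which is faster when $\alpha>2s$. This loss is called saturation.

In local learning [3], a function is fitted for each point of interest $x_0$, and the loss is weighted by a vicinity function $k(x,x_0;\beta)$. Li, Chen and Tang [10] combined this with a reproducing kernel penalty under the name local risk regularization (LRR). They bounded the sample error and left the approximation error open. In their experiments LRR mostly did better than RLS, and a soft vicinity did better than a hard one. This suggests a question: how much can be gained from the shape of the vicinity, when the kernel and the penalty are kept fixed?

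Hable [7] proved universal consistency of localized kernel methods. Gogolashvili, Kozyrskiy and Filippone [6] studied the weighted estimator as a local Gaussian process. Allison, Maciazek and Stephenson [1] obtained minimax rates for its nearest neighbour version, for Hölder exponents at most one. The methods known to us for using higher smoothness change something besides the weights. They replace the Tikhonov filter [2], use Gaussian kernels of shrinking width [12], or add polynomials to the hypothesis space [8].

We answer the question for all Matérn kernels. If $s\le1$, which forces $d=1$, weights cannot improve the saturation rate. If $s>1$, a suitable vicinity function attains the minimax rate for arbitrarily high smoothness. Thus the Laplace kernel saturates under all weights on the line, but is freed from saturation in every dimension $d\ge2$. For $s\ge3/2$ the vicinity function is a decreasing bell with polynomial tails. With an additional nonnegative weight computed from the inputs, the input density may be unknown and discontinuous.

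Section 2 gives the scheme and a representation of its solution. The lower bound is proved in Sec. 3 and the upper bound in Sec. 4. The vicinity functions are constructed in Sec. 5, and Sec. 6 concludes.

## 2. The Learning Scheme and Function Reconstruction

Let $X$ be a compact subset of $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. On the torus we use coordinates in $x_0+[-\frac12,\frac12)^d$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a measure $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. Fix $s>d/2$ and put
$$\nu=s-d/2,\qquad A_\tau=(\tau^2-\Delta)^s,\qquad A=A_0,\qquad \langle x\rangle=(1+|x|^2)^{1/2}.$$
The Matérn kernel $K$ is the convolution kernel of $A_1^{-1}$. For $\nu=1/2$ on $\mathbb R^d$ it is a multiple of $e^{-|x-x'|}$. Its norm is $\|f\|_K^2=\langle A_1f,f\rangle$, minimized over extensions when $X\subset\mathbb R^d$. A *vicinity function* satisfies $0\le k(x,x_0;\beta)\le1$ and $k(x_0,x_0;\beta)=1$.

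**Learning Scheme.** Given $\lambda>0$ and factors $q_i\ge0$, estimate $f_\rho(x_0)$ by $f_{\mathbf z,x_0}(x_0)$, where
$$f_{\mathbf z,x_0}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m q_i\,k(x_i,x_0;\beta)(y_i-f(x_i))^2+\lambda\|f\|_K^2\Big\}.\tag{2.1}$$

The scheme of Ref. 10 has $q_i=1$ and $\lambda=\int k\,d\rho_X$. This value of $\lambda$ has to be released. Indeed, for $y\equiv1$ the normal equation gives
$$\lambda\|f\|_K^2=\frac1m\sum_i k(x_i,x_0;\beta)f(x_i)(1-f(x_i)).$$
With that value, $\mathbb E\|f\|_K^2\le1/4$, so the estimate is inconsistent whenever $K(x_0,x_0)\le1$.

From now on $x_0=0$. Put $t_i=x_i/\beta$ and
$$\omega_i=\frac{\beta^{2\nu}q_ik(x_i,0;\beta)}{m\lambda},\qquad \mathcal B(u,v)=\langle A_\beta u,v\rangle+\sum_i\omega_iu(t_i)v(t_i).$$

**Proposition 2.1.** *Let $g\in H^s$ satisfy $\mathcal B(g,v)=v(0)$ for all $v\in H^s$, and let $a_i=\omega_ig(t_i)$. Then*
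$$f_{\mathbf z,0}(0)=\sum_ia_iy_i,\qquad A_\beta g=\delta-\sum_ia_i\delta_{t_i}.\tag{2.2}$$

**Proof.** For $u(t)=f(\beta t)$ we have $\|f\|_K^2=\beta^{-2\nu}\langle A_\beta u,u\rangle$. Hence the rescaled minimizer satisfies $\mathcal B(u,v)=\sum\omega_iy_iv(t_i)$ for all $v$. Taking $v=g$ gives the first identity. The second restates the definition of $g$. □

The continuous analogue of $g$ is a Green function, $(A+w)G=\delta$, and $wG$ is the equivalent kernel in the sense of Silverman [16]. We shall look for a potential $w\ge0$ for which $wG$ has many vanishing moments.

## 3. LRR and RLS for Rough Kernels

For $s\le1$ the Green function is nonnegative, and this rules out any gain.

**Theorem 3.1.** *Let $d=1$ and $1/2<s\le1$. Suppose that $\rho_X$ has a bounded density, $f_\rho\equiv1$ and $\operatorname{Var}(y|x)\ge\sigma^2>0$. There is $c>0$ such that, for all large $m$,*
$$\mathbb E\,(f_{\mathbf z,x_0}(x_0)-1)^2\ge c\,m^{-4s/(4s+1)},$$
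*however $\lambda$ and the nonnegative weights in (2.1) are chosen as functions of $x_0,x_1,\dots,x_m$.*

**Proof.** Since the weights are arbitrary, we may take $\beta=1$. For $s<1$,
$$(1+\xi^2)^s=1+c_s\int_0^\infty(1-e^{-t\xi^2})e^{-t}t^{-1-s}\,dt,\qquad c_s>0.$$
Hence $\langle A_1v,v\rangle=\int v^2+\iint(v(x)-v(x'))^2J(x-x')\,dx\,dx'$ with $J\ge0$. For $s=1$ the form is $\int(v^2+v'^2)$. In both cases, replacing $v$ by $|v|$ does not increase $\mathcal B(v,v)-2v(0)$. The unique minimizer is $g$, so $g\ge0$. This is the usual argument for Dirichlet forms [5].

By (2.2), $b:=1-\sum a_i=\int g$. Take a smooth $\psi$ supported in $[-1,1]$ with $0\le\psi\le\psi(0)=1$. Put $\psi_h=\psi(\cdot/h)$, where $h=m^{-1/(4s+1)}$. Then
$$1-\sum_ia_i\psi_h(x_i)=\int gA_1\psi_h\le b\|A_1\psi_h\|_\infty\le Cbh^{-2s}.$$
Let $n_h$ be the number of inputs in $[-h,h]$. Either $b\ge h^{2s}/(2C)$, or the sum on the left is at least $1/2$, in which case $\sum a_i^2\ge1/(4n_h)$. The risk conditional on the inputs is at least $b^2+\sigma^2\sum a_i^2$. By Markov's inequality, $n_h\le C'mh=C'h^{-4s}$ with probability at least $1/2$. The bound follows. □

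## 4. Error Analysis

Write $r=|x|$. We call a radial $C^1$ function $w$ a *bell* if
$$w(r)\asymp\langle r\rangle^{-2s},\qquad -w'(r)\ge c\,r\langle r\rangle^{-2s-2}.$$
The following result is proved in Sec. 5.

**Proposition 4.1.** *Let $s>1$ and $N\in\mathbb N$. For all small $\beta>0$ there are radial functions $w_\beta$, $W_\beta$ and $G_\beta=A_\beta^{-1}(\delta-W_\beta)$ on $\mathbb R^d$ with the following properties, where the constants do not depend on $\beta$.*

*(i) $0\le w_\beta\le C\langle x\rangle^{-2s}$, and $w_\beta\ge c>0$ on a fixed cube $U$.*

*(ii) $|G_\beta(x)|+\|W_\beta\|_{H^s(B(x,1))}\le C\langle x\rangle^{-N-d-1}$.*

*(iii) $\int W_\beta p=p(0)$ for all polynomials $p$ of degree at most $N$.*

*(iv) $\|w_\beta G_\beta-W_\beta\|_\infty\le C\beta^N$.*

*If $s\ge3/2$, the $w_\beta$ can be taken to be bells, uniformly in $\beta$. If $s<2$ and $\nu<1$, they can be taken with a common compact support.*

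Fix $\alpha_{\max}<\infty$, take $N\ge2\alpha_{\max}+2s+d$, and define
$$k(x,x_0;\beta)=\frac{w_\beta((x-x_0)/\beta)}{\|w_\beta\|_\infty}\quad(x\ne x_0),\qquad \lambda_\beta=\frac{\beta^{2s}}{\|w_\beta\|_\infty}.\tag{4.1}$$
We set $k(x_0,x_0;\beta)=1$, which for a bell agrees with the formula. These objects depend only on $d$, $s$ and $\alpha_{\max}$.

For an unknown input density we use positive cubature weights, a familiar device in scattered data approximation [14]. Fix a cube $Q$ centred at $x_0$ in a ball $B(x_0,r_*)\subset X$. Divide $Q$ into equal cells of side $\ell\asymp(\log^2m/m)^{1/d}$, and divide each cell into $J^d$ equal subcells. If some subcell contains no input, set all $q_i=0$. Otherwise share the volume of each subcell equally among its inputs.

On each cell, these masses reproduce the $L^2$ inner product of polynomials of degree at most $\lceil s\rceil$ with relative error $O(1/J)$. For a large fixed $J$ we can therefore multiply them by a polynomial with values in $[\frac12,2]$ so that they integrate all such polynomials exactly. Let $q_i/m$ be the resulting masses, with $q_i=0$ outside $Q$. We call these $q_i$ the *cubature factors*.

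We assume that $|f_\rho|\le M$, that $\operatorname{Var}(y|x)\le M^2$, and that
$$|f_\rho(x)-p(x-x_0)|\le M|x-x_0|^\alpha\qquad(x\in X)\tag{4.2}$$
for a polynomial $p$ of degree less than $\alpha$ with coefficients bounded by $M$.

**Theorem 4.1.** *Let $s>1$, $0<\alpha\le\alpha_{\max}$ and $\beta=m^{-1/(2\alpha+d)}$, and use the vicinity function (4.1). Suppose that $\rho_X$ has a density on $B(x_0,r_*)\subset X$ and that one of the following holds.*

*(a) The density is a constant $p_0>0$, all $q_i=1$, and $\lambda=p_0\lambda_\beta$.*

*(b) The density is at least $p_0>0$, the $q_i$ are the cubature factors, and $\lambda=\lambda_\beta$.*

*Then for $m\ge m_0$,*
$$\mathbb E\,(f_{\mathbf z,x_0}(x_0)-f_\rho(x_0))^2\le C\,m^{-2\alpha/(2\alpha+d)}.$$
*Here $C$ and $m_0$ depend only on $d,s,\alpha,\alpha_{\max},M,p_0,r_*$ and the diameter of $X$.*

**Proof.** First let $X\subset\mathbb R^d$. Put $\|v\|_\circ^2=\langle A_\beta v,v\rangle+\int_Uv^2$. On a large ball $B(0,R)$, the Bramble–Hilbert lemma gives a polynomial of degree less than $s$ within $CR^\nu\|v\|_\circ$ of $v$ in the supremum norm. Bounding this polynomial by its values on $U$, we get
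$$|v(t)|+\|v\|_{H^s(B(t,1))}\le C\langle t\rangle^{2s}\|v\|_\circ.\tag{4.3}$$

We have $\omega_i=\bar q_iw_\beta(t_i)$, where $\bar q_i=(p_0m\beta^d)^{-1}$ in case (a) and $\bar q_i=q_i/(m\beta^d)$ in case (b). Note that $(m\beta^d)^{-1}=\beta^{2\alpha}$. Define
$$\mathcal R(v)=\sum_i\bar q_iW_\beta(t_i)v(t_i)-\int W_\beta v,\qquad \varrho=\sup_{\|v\|_\circ\le1}|\mathcal R(v)|+\sum_{|\mathbf j|<\alpha}|\mathcal R(t^{\mathbf j})|.$$

*Step 1: the inputs.* Fix a fine partition of $U$ into cubes $U'$. We claim that there is an event $\Omega$, determined by the inputs, with three properties. The probability of its complement decays faster than every power of $m$. We have $\mathbb E[1_\Omega\varrho^2]\le C\beta^{2\alpha}$. Finally, on $\Omega$,
$$\bar q_i\le C\beta^{2\alpha},\qquad\sum_i\bar q_i\langle t_i\rangle^{-2s}\le C,\qquad\sum_{t_i\in U'}\bar q_i\ge\tfrac12|U'|\ \text{ for all }U'.\tag{4.4}$$

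In case (a), (4.4) follows from Bernstein's inequality, since $2s>d$. Only the region $|t|\ge r_*/\beta$ contributes to $\mathbb E\mathcal R$, and by (ii) and (4.3) it contributes $O(\beta^\alpha)$ to each term of $\varrho$. The centred part of $\mathcal R$ is a sum of independent variables in the Hilbert space dual to $\|\cdot\|_\circ$. Its second moment, and that of its value on each monomial, is at most
$$Cm\bar q_1^2\,\mathbb E\big[W_\beta(t_1)^2\langle t_1\rangle^{2\max(2s,\alpha)}\big]\le C(m\beta^d)^{-1}.$$

In case (b), let $\Omega$ be the event that every subcell contains at least $c\log^2m$ inputs. Chernoff's bound gives the required probability. Each cell carries mass equal to its volume, so (4.4) holds. A rescaled cell $S$ has side $\eta=\ell/\beta$, and by the Bramble–Hilbert lemma its cubature error for a function $F$ is at most $C\eta^{s+d/2}|F|_{H^s(S)}$. By the Cauchy–Schwarz inequality, the cells meeting $B(t,\frac12)$ together contribute at most $C\eta^s\|F\|_{H^s(B(t,1))}$. Apply this to $F=W_\beta v$. Since $H^s$ is an algebra, (ii) and (4.3) give $\varrho\le C(\eta^s+\beta^\alpha)$. As $2s>d$, we have $\eta^{2s}\asymp(\beta^{2\alpha}\log^2m)^{2s/d}\le C\beta^{2\alpha}$. This proves the claim.

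*Step 2: the variance.* Work on $\Omega$. By (i) and (4.4), every $U'$ contains a point at which $v^2\le C\mathcal B(v,v)$. Since $H^s(U)$ embeds in a Hölder space, a fine enough partition gives $\int_Uv^2\le C\mathcal B(v,v)+\frac12\|v\|_\circ^2$. Thus
$$\|v\|_\circ^2\le C\mathcal B(v,v).\tag{4.5}$$
In particular $\mathcal B(g,g)=g(0)\le C\mathcal B(g,g)^{1/2}$, and so
$$\sum_ia_i^2\le\mathcal B(g,g)\max_i\omega_i\le C\beta^{2\alpha}.$$

*Step 3: the bias.* From the definitions,
$$\mathcal B(G_\beta-g,v)=\mathcal R(v)+\sum_i\bar q_i(w_\beta G_\beta-W_\beta)(t_i)v(t_i).$$
Since $\sum\bar q_i\le C\beta^{-d}$ and $|t_i|\le C/\beta$, the last sum is at most $C\beta^{N-d-2s}\|v\|_\circ$ in absolute value. Taking $v=G_\beta-g$ and using (4.5), we obtain $\mathcal B(v,v)^{1/2}\le C(\varrho+\beta^\alpha)$. As $\sum\omega_i\le C$, the Cauchy–Schwarz inequality and (iv) give
$$\sum_i|a_i-\bar q_iW_\beta(t_i)|\le C(\varrho+\beta^\alpha).$$
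By (4.2), (ii), (iii) and (4.4),
$$\sum_i\bar q_iW_\beta(t_i)f_\rho(x_i)-f_\rho(0)=\mathcal R(p(\beta\,\cdot))+O(\beta^\alpha).$$
Hence the conditional bias is at most $C(\varrho+\beta^\alpha)$.

Outside $\Omega$, comparison with $f=0$ in (2.1) bounds the conditional risk by $C/\lambda$, so this event is negligible. The theorem follows for $X\subset\mathbb R^d$.

On the torus the test functions are $\beta^{-1}$-periodic, and (4.3) still holds. In Step 3 replace $G_\beta$ by its periodization $G_\beta^{\rm per}$. Then $\langle A_\beta G^{\rm per}_\beta,v\rangle=v(0)-\int_{\mathbb R^d}W_\beta v$, and (ii) gives $|G_\beta^{\rm per}-G_\beta|(t_i)\le C\beta^N$. The rest of the proof is unchanged. □

Integration over $x_0$ gives a global result.

**Corollary 4.1.** *Let $X=\mathbb T^d$, $s>1$ and $f_\rho\in C^\alpha(\mathbb T^d)$ with $\alpha\le\alpha_{\max}$. Suppose that the noise variance is bounded and that $\rho_X$ has a density bounded away from zero. The estimator $\hat f(x)=f_{\mathbf z,x}(x)$ of Theorem 4.1(b) satisfies*
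$$\mathbb E\|\hat f-f_\rho\|_{L^2(\rho_X)}^2=O\big(m^{-2\alpha/(2\alpha+d)}\big).$$
*For uniform $\rho_X$ the same holds with all $q_i=1$.*

For uniform $\rho_X$ and $\alpha>2s$, this is polynomially smaller than the lower bound of Ref. 11 for RLS with the same kernel.

## 5. Construction of the Vicinity Functions

We prove Proposition 4.1 first for $1<s<2$ with $\nu<1$, and then for $s\ge3/2$. Since $s<3/2$ implies $\nu<1$, these cases cover all $s>1$.

We use the following standard facts. Away from the origin, and uniformly in $\tau$, the $j$th derivatives of the kernel of $A_\tau$ are $O(r^{-d-2s-j})$. Those of the kernel of $A_\tau^{-1}$ are $O(r^{2\nu-j})$ for $j>2\nu$. The operator $A$ acts by duality on $L^1(\langle x\rangle^{-d-2s}dx)$ and satisfies interior elliptic estimates. It is also pseudolocal: if functions converge in this weighted space, and in $C^\infty$ on an open set, then their images converge in $C^\infty$ on that set.

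### 5.1. *Vicinities made of shells*

Let $1<s<2$ and $\nu<1$. We show that the kernel of Richardson extrapolation, a classical tool of bias reduction [15], comes from nonnegative weights.

Let $\sigma_r$ be the uniform probability measure on the sphere of radius $r$. Fix $L\ge N+d$ and put
$$r_i=R^i,\qquad c_i=\prod_{j\ne i}\frac{r_j^2}{r_j^2-r_i^2},\qquad W=\sum_{i=0}^Lc_i\sigma_{r_i}\qquad(0\le i,j\le L).$$
By Lagrange interpolation in $r^2$, the measure $\delta-W$ annihilates polynomials of degree at most $2L+1$. Thus $(1-\widehat W)|\xi|^{-2s}$ is integrable, and its inverse Fourier transform is $G=c\,|x|^{2\nu}*(W-\delta)$ with $c>0$.

**Lemma 5.1.** *If $R$ is large, then $c_iG(r_i)>0$ for all $i$.*

**Proof.** Let $\psi(v)$ be the mean of $|x-y|^{2\nu}$ over $|y|^2=v$, where $|x|=1$. It is $O(v^\nu)$ at infinity. For $v\le1$ it has the classical expansion
$$\psi(v)=\sum_{l\ge0}\frac{(-\nu)_l(1-s)_l}{(d/2)_l\,l!}\,v^l .$$
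All coefficients are positive, because $-\nu$ and $1-s$ lie in $(-1,0)$. Let $T_i$ be the Taylor polynomial of degree $i$. Then
$$G(r_i)=c\,r_i^{2\nu}\sum_jc_j\,(\psi-T_i)(R^{2(j-i)}).$$
As $R\to\infty$, $|c_j|\sim R^{-j(j+1)}$. After division by $c_i$, the term $j=i-l$ with $l\ge1$ is $O(R^{-l-l^2})$, and the term $j=i+l$ is $O(R^{2\nu l-l-l^2})$. Both tend to zero. The term $j=i$ is $(\psi-T_i)(1)>0$. □

Average the dilates of $W$ against a smooth probability density concentrated near the dilation factor $1$. This makes $W$ smooth and keeps its moments. By continuity, the new $G$ still has the strict sign of $c_i$ on the $i$th closed shell. By dominated convergence on the Fourier side, $G_\beta=A_\beta^{-1}(\delta-W)$ tends to $G$ uniformly.

Put $W_\beta=W$, and let $w_\beta=W/G_\beta$ on the shells and $w_\beta=0$ elsewhere. Then (i), (iii) and (iv) hold for small $\beta$. Taylor's formula for the kernel of $A_\beta^{-1}$ gives $|G_\beta|\le C\langle x\rangle^{2\nu-2L-2}$, which proves (ii).

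### 5.2. *Oscillating power solutions*

For the rest of the section let $s\ge3/2$. We start with a Green function whose tail is an oscillating power, and then change the exponent slowly until the tail decays fast. Prescribing a solution that moves between modes and reading off the potential is in the spirit of Meshkov [13]. Here the potential must also be positive and decreasing.

For $|\operatorname{Re}\zeta|<\nu+d$ and $x\ne0$, the Fourier transform of homogeneous functions gives (see, e.g., Ref. 4)
$$A\,r^{\nu-\zeta}=\Lambda(\zeta)\,r^{\nu-\zeta-2s},\qquad\Lambda(\zeta)=4^s\frac{\Gamma(\frac{\nu+d+\zeta}2)\Gamma(\frac{\nu+d-\zeta}2)}{\Gamma(\frac{-\nu+\zeta}2)\Gamma(\frac{-\nu-\zeta}2)}.\tag{5.1}$$
The function $\Lambda$ is even and meromorphic. By Stirling's formula, $\Lambda(\zeta)\sim|\operatorname{Im}\zeta|^{2s}$ at infinity in every vertical strip.

**Lemma 5.2.** *There is a smooth curve in the open first quadrant on which $\Lambda<0$ and $\operatorname{Re}\zeta$ is unbounded. Its initial point $\zeta_0$ has $\operatorname{Re}\zeta_0<2$. The only zeros of $\Lambda-\Lambda(\zeta_0)$ with $0\le\operatorname{Re}\zeta\le\operatorname{Re}\zeta_0$ are $\zeta_0$ and $\bar\zeta_0$, and they are simple.*

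**Proof.** Put $u=\zeta^2$, $a_j=|2j-\nu|$ and $b_j=2j+\nu+d$ for $j\ge0$. Euler's formula gives
$$\Lambda=\lim_{l\to\infty}(2l)^{2s}\prod_{j=0}^l\frac{a_j^2-u}{b_j^2-u}.$$
Let $\mathcal N(t)=\#\{j:a_j^2\le t<b_j^2\}$. For $\operatorname{Im}u>0$, a positive branch of $-\arg\Lambda$ is
$$\Theta(u)=\int_{\mathbb R}\frac{\mathcal N(t)\operatorname{Im}u}{|t-u|^2}\,dt=\pi+D(u)\operatorname{Im}u,\qquad D(u)=\int_{\mathbb R}\frac{\mathcal N(t)-1}{|t-u|^2}\,dt.$$

The two smallest $a_j$ are $a'\le1$ and $a''=2-a'$. Since $s\ge3/2$, we have $b_0\ge a''+1\ge2$. The function $\mathcal N$ is $0$ below $a'^2$, is $1$ on $(a'^2,a''^2)$, and is at least $2$ on $(a''^2,b_0^2)$. For $p\ge b_0$, $\mathcal N(p^2)$ counts the points of $2\mathbb Z-\nu$ in $(p-2s,p]$. So for $p>a''$ we have $\mathcal N(p^2)\ge2$, except on gaps where it equals $1$. Each gap lies in $[2,\infty)$, has length at most $1$, and is flanked by two unit intervals on which the count is at least $2$.

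For real $u>a'^2$ we have $D(u)\in(-\infty,\infty]$. We claim that $D(p^2)>0$ for $p>a''$. Outside the open gaps it is infinite. Suppose that $p$ lies in a gap, at distances $x$ and $y$ from its ends, so that $x+y\le1$. For $q$ in the flanking intervals we have $q/p\in[\frac13,2]$, and hence $2q/(q+p)^2\ge3/(8p)$. Substituting $t=q^2$ gives
$$D(p^2)\ge\frac3{8p}\Big(\frac1{x(x+1)}+\frac1{y(y+1)}\Big)-\frac1{p^2-a'^2}\ge\frac1p-\frac1{p^2-1}>0.$$
If $a'<a''$, then $D$ increases strictly from $-\infty$ to $\infty$ on $(a'^2,a''^2)$, where it equals $-\frac{d}{du}\log|\Lambda|$. Its zero $u_*$ is therefore the point where the negative function $\Lambda$ attains its minimum on this interval. If $a'=a''$, put $u_*=1$, which is a double zero of $\Lambda$. In both cases $u_*<4$, and $\Lambda\ge\Lambda(\sqrt{u_*})$ for all real $u$ up to and slightly beyond $u_*$.

Write $u=a'^2+Re^{i\varphi}$ with $0<\varphi<\pi$. Since $(\mathcal N(t)-1)(t-a'^2)\ge0$, differentiation gives $\partial_\varphi D<0$. Also $D\to-\infty$ as $\varphi\to\pi$, and $D\to D(a'^2+R)$ as $\varphi\to0$. So the semicircle of radius $R$ contains exactly one solution of $\Theta=\pi$ if $R>u_*-a'^2$, and none otherwise. These solutions form a smooth curve, which tends to $u_*$ as $R\downarrow u_*-a'^2$.

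On this curve $\Lambda<0$ and $\partial_\varphi\Theta<0$. By the Cauchy–Riemann equations, $\Lambda'\ne0$ there and $|\Lambda|$ increases strictly with $R$. By Stirling's formula, $\operatorname{Re}\zeta\to\infty$ along the curve.

Finally, $\Theta\le\sum_{j\in\mathbb Z}-\arg((2j-\nu)^2-\zeta^2)$. This sum is a continuous branch of $-\arg(\cos\pi\zeta-\cos\pi\nu)$. It vanishes on the imaginary axis, and for $\operatorname{Im}\zeta>0$ it lies in $\pi\mathbb Z$ only when $\operatorname{Re}\zeta\in\mathbb Z$. Hence $\Theta\le2\pi$ for $0<\operatorname{Re}\zeta\le2$. Every point of this open half strip at which $\Lambda<0$ thus lies on our curve. The lemma follows on taking $\zeta_0$ on the curve close to $\sqrt{u_*}$. □

### 5.3. *A Green function with an oscillating tail*

Put $\mu_0=-\Lambda(\zeta_0)>0$. The asymptotic formulas below remain valid after any number of applications of $r\partial_r$.

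**Lemma 5.3.** *There are a smooth bell $w^0$, equal to $\mu_0r^{-2s}$ for large $r$, and a radial solution $G^0\in H^s_{\rm loc}$ of $(A+w^0)G^0=\delta$ such that*
$$G^0=\operatorname{Re}(c_0r^{\nu-\zeta_0})+o(r^{\nu-\operatorname{Re}\zeta_0})\quad(r\to\infty),\qquad c_0\ne0.$$
*Moreover $G^0(0)>0$, all zeros of $G^0$ are simple, and each $(r\partial_r)^jG^0$ is bounded near $0$.*

**Proof.** Start with any smooth bell $w^0$ having the stated tail. Complete the radial test functions in the norm $\|u\|^2=\langle Au,u\rangle+\int w^0u^2$. The scaled Sobolev inequality gives $|u(x)|\le C\langle x\rangle^\nu\|u\|$, so this space has a reproducing kernel $\mathcal G(r,r')$.

The function $G^0=\mathcal G(\cdot,0)$ solves the equation, and $G^0(0)>0$. For a radial test function $\phi$, the function $\mathcal G\phi=\int\mathcal G(\cdot,|y|)\phi(y)\,dy$ solves $(A+w^0)u=\phi$. Elliptic estimates on dyadic shells give $(r\partial_r)^ju=O(\langle r\rangle^\nu)$ for $u=G^0$ and for $u=\mathcal G\phi$.

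*Asymptotics.* We use the Mellin transform, as in Kondrat'ev's theory [9]. Let $\chi$ be a smooth radial cutoff, equal to $1$ near infinity and supported where $w^0=\mu_0r^{-2s}$. Put $F=(A+\mu_0r^{-2s})(\chi u)$. This function is smooth, and it equals the source term of $u$ minus $(A+w^0)((1-\chi)u)$. Hence $\nabla^jF=O(\langle r\rangle^{-d-2s-j})$. It follows that $\widetilde F(\zeta)=\int F\,r^{\nu+\zeta}dx$ is holomorphic for $|\operatorname{Re}\zeta|<\nu+d$ and decays rapidly on vertical lines.

Apply (5.1) by duality to the dyadic pieces of $\chi u$ and sum. For $-\nu-d<\operatorname{Re}\zeta<0$ this gives
$$\widetilde F(\zeta)=(\Lambda(\zeta)+\mu_0)\int\chi u\,r^{\zeta-\nu-d}\,dx.$$
Invert the Mellin transform just to the left of the imaginary axis, and move the contour just past $\zeta_0$. Since $\nu+d\ge2$, Lemma 5.2 gives
$$u=\operatorname{Re}\big(c(u)r^{\nu-\zeta_0}\big)+o(r^{\nu-\operatorname{Re}\zeta_0}),\tag{5.2}$$
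where $c(u)$ is a fixed nonzero multiple of $\widetilde F(\zeta_0)$.

*No function $u=\mathcal G(\cdot,r_1)$ has compact support.* Suppose otherwise. If $s$ is an integer, uniqueness for the radial differential equation gives $u=0$ for $r>r_1$, contradicting $u(r_1)=\|u\|^2>0$. If $s$ is not an integer, note that $Au$ also has compact support. Then $\hat u$ and $|\xi|^{2s}\hat u$ are both entire, which forces $u=0$.

*Perturbation.* Let $\phi$ be a small radial test function supported in $\{r>0:G^0\ne0\}$. We may replace $G^0$ by $G^1=G^0+\mathcal G\phi$ and $w^0$ by $w^0-\phi/G^1$. The new potential is a smooth bell with the same tail, and $G^1$ is its Green function.

Choose a large $r_1$ with $G^0(r_1)\ne0$, and take $\phi\ge0$ concentrated near $r_1$ with $\int\phi=r_1^{-\nu}$. Then $\|\mathcal G\phi\|\le C$. For $u=\mathcal G\phi$, the term $(A+w^0)((1-\chi)u)$ thus contributes $O(1)$ to $\widetilde F(\zeta_0)$, while $\phi$ contributes $(1+o(1))r_1^{\zeta_0}$. So $c(\mathcal G\phi)\ne0$, and perturbing by a small multiple of $\phi$ makes $c(G^0)\ne0$.

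Now the large zeros of $G^0$ are isolated and simple, and by (5.2) they remain so under small perturbations. Let $r_1$ be any zero. Since $\mathcal G(\cdot,r_1)$ has unbounded support, some admissible $\phi$ has $\mathcal G\phi(r_1)\ne0$. By compactness, finitely many $\phi_i$ suffice for all zeros in a bounded interval. On that interval, and for small $t$, zero is a regular value of $(r,t)\mapsto G^0(r)+\sum t_i\mathcal G\phi_i(r)$. By Sard's theorem, almost every small $t$ gives a function with only simple zeros. □

### 5.4. *Increasing the decay*

Fix a noninteger $\gamma>2N+2d+2$ and an integer $n>\gamma/2$. Parametrize an initial arc of the curve in Lemma 5.2 by a smooth function $\zeta(\tau)$. We arrange that $\zeta(\tau)=\zeta_0$ for $\tau\le2$, that $\zeta(\tau)$ is constant for $\tau\ge3$, and that $\operatorname{Re}\zeta(\tau)\le\operatorname{Re}\zeta(3)=\nu+\gamma$. For small $\varepsilon>0$ put
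$$Z(r)=\exp\int_0^{\log r}(\nu-\zeta(\varepsilon t))\,dt,\qquad E(r)=|Z(\max(r,1))|.$$
Then
$$(r/r')^{-\gamma}\le E(r)/E(r')\le(r/r')^\nu\qquad(r\ge r'>0),\tag{5.3}$$
and $E\asymp\langle r\rangle^{-\gamma}$ for each fixed $\varepsilon$.

Define the polynomial $P$ by $\Delta^nr^{2n+\nu-\zeta}=P(\zeta)r^{\nu-\zeta}$. Its zeros are real. Let $V^0$ be the solution of $\Delta^nV^0=G^0$ obtained by repeated radial integration from $0$. Since $\nu-\operatorname{Re}\zeta_0>-\min(d,2)$, the asymptotic formula of Lemma 5.3 can be integrated. The leading term of $V^0$ is therefore $\operatorname{Re}(c_0r^{2n+\nu-\zeta_0}/P(\zeta_0))$.

Let $\theta$ be smooth, with $\theta=1$ on $(-\infty,1]$ and $\theta=0$ on $[2,\infty)$. Writing $\tau=\varepsilon\log r$, set
$$V=\theta(\tau)V^0+(1-\theta(\tau))\operatorname{Re}\frac{c_0r^{2n}Z(r)}{P(\zeta(\tau))},\qquad G=\Delta^nV,\qquad w=w^0\,\frac{\Lambda(\zeta(\tau))}{\Lambda(\zeta_0)}.$$
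Then $w$ is a bell, uniformly for small $\varepsilon$. All moments of $G$ of degree less than $\gamma-d$ vanish, by integration by parts. We measure the residual $e=(A+w)G-\delta$ in the norms
$$[f]_R=\max_{j\le2}\ \sup_{|x|<R}\frac{\langle x\rangle^{2s+j}|\nabla^jf(x)|}{E(|x|)},\qquad 0<R\le\infty.$$

**Lemma 5.4.** *Uniformly for small $\varepsilon$,*
$$|(r\partial_r)^jG|\le C_jE,\qquad |G|+|rG'|\ge cE.\tag{5.4}$$
*The function $e$ is smooth, and $[e]_\infty\to0$ as $\varepsilon\to0$. For fixed $\varepsilon$, all derivatives of $e$ are $O(\langle r\rangle^{-\gamma})$.*

**Proof.** The upper bounds in (5.4) follow from the definition. For $r\le\exp(1/\varepsilon)$ we have $G=G^0$ and $w=w^0$. Everywhere $|G-G^0|\le C\langle r\rangle^\nu$. So on each fixed ball $e=A(G-G^0)$ tends to $0$ in $C^\infty$, and the lower bound in (5.4) holds there by Lemma 5.3.

It remains to examine sequences $\varepsilon_l\to0$ and $r_l\to\infty$. Put $V_l(x)=V(r_lx)/(r_l^{2n}E(r_l))$. Since $|V|\le Cr^{2n}E$ and $2n>\gamma$, (5.3) gives $|V_l|\le C\langle x\rangle^{2n+\nu}$. Uniformly in $\varepsilon$,
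$$V=\operatorname{Re}\big(c_0r^{2n}Z/P(\zeta(\tau))\big)+o(r^{2n}E)\qquad(r\to\infty).$$
Hence a subsequence of $V_l$ converges in $C^\infty(\mathbb R^d\setminus\{0\})$ to $\operatorname{Re}(c'r^{2n+\nu-\zeta}/P(\zeta))$, where $|c'|=|c_0|$ and $\zeta$ lies on the arc.

The bound on $V_l$ allows us to apply pseudolocality to $A\Delta^n=(-1)^n(-\Delta)^{s+n}$. By (5.1) and analytic continuation in $\zeta$, this operator maps the limit to $\operatorname{Re}(c'\Lambda(\zeta)r^{\nu-\zeta-2s})$ away from $0$. Also
$$\Delta^nV_l\to\operatorname{Re}(c'r^{\nu-\zeta}),\qquad r_l^{2s}w(r_lx)\to-\Lambda(\zeta)r^{-2s}.$$
Therefore $r_l^{2s}e(r_lx)/E(r_l)\to0$ in $C^\infty$ near $|x|=1$. Since $\operatorname{Im}\zeta$ is bounded below on the arc, the limit of $\Delta^nV_l$ and its radial derivative cannot both be small at $r=1$. This proves both uniform statements.

For fixed $\varepsilon$, the function $V$ differs from the real part of a pure power by a bounded function of compact support. Thus $\nabla^je=O(r^{-d-2s-2n-j})$ at infinity. □

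### 5.5. *Matching the zeros*

The residual can be absorbed into the potential provided that it vanishes wherever the Green function does. We now arrange this, and pass from $A$ to $A_\beta$ at the same time.

**Proof of Proposition 4.1 for $s\ge3/2$.** Let $\eta>0$ be small, and choose $\varepsilon$ with $[e]_\infty\le\eta$. Then take $\beta$ small and put $R=\beta^{-1/2}$. Until Step 4, constants depend on $\varepsilon$ only where indicated.

*Step 1: changing the operator.* Put $\widetilde G=A_\beta^{-1}AG=G-\kappa*G$, where $\hat\kappa=1-|\xi|^{2s}(\beta^2+|\xi|^2)^{-s}$. We have
$$|\nabla^j\hat\kappa|\le C_j\beta^{1/2}\min(|\xi|^{-1/2},|\xi|^{-2})\,|\xi|^{-j},$$
and hence $|\nabla^j\kappa|\le C_j\beta^{1/2}r^{1/2-d-j}$. We claim that
$$|\nabla^j(\kappa*G)|\le C_\varepsilon\beta^{1/2}\langle x\rangle^{1/2-\gamma-j}\qquad(j\le2).\tag{5.5}$$
For bounded $x$ this follows by Fourier inversion, because $\widehat G\in L^1\cap L^\infty$. The same argument shows that $\kappa*G\in C^2$. For large $x$, split $G$ by a smooth cutoff supported in $B(0,|x|/2)$. For the outer part, put the derivatives on $G$. For the inner part, expand $\nabla^j\kappa$ about $x$ to degree $\lfloor\gamma-d\rfloor$. The moments of $G$ vanish up to this degree, so those of the inner part of degree $l$ are $O(|x|^{l+d-\gamma})$. The absolute moment of the next degree satisfies the same bound and controls the remainder. This proves (5.5).

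On $B(0,4R)$ the right side of (5.5) is at most $C_\varepsilon\beta^{1/4}E\langle x\rangle^{-j}$. So for small $\beta$, the function $\widetilde G$ satisfies (5.4) there for $j\le2$, and
$$\tilde e:=(A_\beta+w)\widetilde G-\delta=e-w\,(\kappa*G)$$
satisfies $[\tilde e]_{4R}\le2\eta$. Let $r_1<\dots<r_L$ be the zeros of $\widetilde G$ in $(0,3R]$, and put $r_0=0$. By (5.4) and $G^0(0)>0$, we have $r_1\ge c$ and $r_{l+1}/r_l\ge1+c$ for $l\ge1$.

*Step 2: correcting the residual at the $r_l$.* Choose radial test functions $\phi$ and $\phi_0$, supported in a thin shell around $r=1$ and in a small ball around $0$, respectively. We require that their moments of degree less than $2n$ vanish and that
$$\phi(1)=\phi_0(0)=0,\qquad A\phi(1)=A\phi_0(0)=1.$$
With the shell and the ball fixed, their supremum norms can be made arbitrarily small. Indeed, the functionals $A\phi(1)$ and $A\phi_0(0)$ are unbounded in the supremum norm, so they remain unbounded on the kernel of finitely many bounded functionals.

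Put $u_0=\phi_0$ and $u_l=E(r_l)\phi(\cdot/r_l)$ for $l\ge1$. These functions have disjoint supports. The vanishing moments give $|\nabla^jA_\tau\phi|\le C_j\langle x\rangle^{-d-2s-2n-j}$ for $\tau\le1$, and likewise for $\phi_0$. By scaling and (5.3),
$$\frac{\langle x\rangle^{2s+j}|\nabla^jA_\beta u_l(x)|}{E(|x|)}\le C_j\min\Big(\frac{\langle x\rangle}{\langle r_l\rangle},\frac{\langle r_l\rangle}{\langle x\rangle}\Big)^d.\tag{5.6}$$
For $j=0$ and $|x|=r_i$ with $i\ne l$, the point lies away from the support of $u_l$. In that case the constant is at most $C\max(\|\phi\|_\infty,\|\phi_0\|_\infty)$.

Consider the matrix with entries $\langle r_i\rangle^{2s}A_\beta u_l(r_i)/E(r_i)$. Its diagonal entries are at least $1/2$ for small $\beta$, since $\beta r_l\le3\beta^{1/2}$. We fix $\phi$ and $\phi_0$, independently of $\varepsilon$, so that the off-diagonal absolute row sums are at most $1/4$. Then there is a function $u=\sum b_lu_l$, with $|b_l|\le C\eta$, such that $A_\beta u(r_i)=-\tilde e(r_i)$ for all $i$. Define
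$$G_\beta=\widetilde G+u,\qquad e_\beta=(A_\beta+w)G_\beta-\delta=\tilde e+(A_\beta+w)u.$$
Since $u(r_i)=0$, we have $e_\beta(r_i)=0$ for all $i$. By (5.6), $[e_\beta]_{4R}\le C\eta$.

*Step 3: the potential.* We have $|(r\partial_r)^ju|\le C_j\eta E$. So for small $\eta$, the function $G_\beta$ has the same zeros as $\widetilde G$ in $(0,2R]$ and satisfies (5.4) there for $j\le2$. Factoring out the common zeros of $e_\beta$ and $G_\beta$, we see that their quotient is $C^1$ on $[0,2R]$, with
$$|e_\beta/G_\beta|\le C\eta\langle r\rangle^{-2s},\qquad|(e_\beta/G_\beta)'|\le C\eta\,r\langle r\rangle^{-2s-2}.$$
Near the origin this uses $e_\beta=O(\eta r^2)$, $e_\beta'=O(\eta r)$ and $G_\beta'=O(1/r)$. If $\eta$ is small enough, it follows that
$$w_\beta=w-\theta(r/R)\,e_\beta/G_\beta$$
is a bell, uniformly in $\beta$. This gives (i).

*Step 4: the equivalent kernel.* Now fix $\eta$ and $\varepsilon$, and put
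$$W_\beta=\delta-A_\beta G_\beta=wG-e-A_\beta u.$$
Property (ii) follows from $G\in H^s_{\rm loc}$, Lemma 5.4, (5.5) and (5.6). The vanishing moments of $G$ and $u$ give
$$1-\widehat W_\beta=|\xi|^{2s}\widehat G+(\beta^2+|\xi|^2)^s\hat u=o(|\xi|^N)\qquad(\xi\to0),$$
which is (iii). Finally, $w_\beta G_\beta-W_\beta=(1-\theta(r/R))e_\beta$ is bounded by $CR^{-\gamma}\le C\beta^N$, which is (iv). □

## 6. Conclusions

For Matérn kernels, the choice of vicinity function removes saturation exactly when $s>1$. Below and at this threshold the Green function is nonnegative for all weights, and the saturation rate of RLS is a lower bound for LRR. Above it the Green function can oscillate, and a nonnegative weight can produce an equivalent kernel of any order.

The upper bounds are asymptotic, concern interior points or the torus, and use a width $\beta$ that depends on the smoothness. We have not estimated the constants, and the bell is not given in closed form. We also leave open whether a decreasing vicinity function suffices for $1<s<3/2$.
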